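# On the Existence of a Critical Temperature for the Convexity of the Bethe Free Energy

Claude

*Autonomous unpublished manuscript*

## Abstract

At high temperature, the Bethe free energy of a binary pairwise model is convex on the Bethe box, and one speaks of the critical temperature at which this property is lost. We ask whether such a temperature always exists, or whether convexity can return on further cooling. In frustrated models, the Hessian at a given point can indeed lose and regain definiteness. We prove that convexity nevertheless never returns, on any graph and for couplings of any sign and strength. More precisely, in every fixed direction, the smallest curvature over the box is strictly decreasing in the inverse temperature. Consequently, a single threshold separates the temperatures at which loopy belief propagation has a unique fixed point for all fields from those at which some field produces two global Bethe minima. The result is sharp within the family of fractional free energies: it holds for every edge counting number $c\ge1$ and fails for every $0<c<1$.

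## 1 Introduction

Variational methods replace an intractable inference problem by the minimization of an approximate free energy. For the Bethe approximation, whose stationary points are the fixed points of loopy belief propagation (LBP), the shape of this objective depends on the temperature. It has a single minimum when interactions are weak and may have many when they are strong.

Leisenberger, Knoll and Pernkopf (2024) describe this change through three stages: convexity on a submanifold that they call the Bethe box, non-convexity with a unique minimum, and multiple minima. They give two sufficient conditions for convexity and use them to estimate the temperature at which the first stage ends. This presupposes that the first stage ends only once.

For ferromagnets, the convexity threshold is known from a spectral criterion. For spin glasses, there is reason to doubt that a single threshold exists. Cooling strengthens the satisfied edges, which tend to destroy convexity, but also the unsatisfied edges, which protect it. We will see an eight-node model in which the center of the box is a local minimum, then a saddle point, and then a local minimum again.

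In this work, we therefore ask: **once the Bethe free energy has lost its convexity, can it regain it at a lower temperature?**

Our first result is that it cannot (Theorem 9). This follows from a comparison inequality for the smallest curvature in a given direction (Theorem 8), which resembles the Griffiths inequalities but needs no assumption on signs. The proof has an edge-specific and a node-specific step. In the first, we move a point of the box so that cooling raises all edge correlations at once. This lowers the curvature, except on edges that we call saturated. In the second, a maximum principle shows that saturated edges can be avoided at no cost.

Our second result shows that the Bethe approximation is a borderline case. If the mutual informations in the Bethe entropy are multiplied by any factor $0<c<1$, however close to one, then convexity can be lost and regained (Theorem 15).

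The paper is organized as follows. Sec. 2 gives the background, Sec. 3 develops the theory, and Sec. 4 presents the counterexamples. Sec. 5 concludes. Proofs are given in the appendices.

## 2 Background

This section fixes the notation (Sec. 2.1–2.3) and reviews earlier results (Sec. 2.4).

### 2.1 Mathematical Preliminaries

A smooth function on an open convex set is convex if and only if its Hessian is positive semidefinite everywhere. It is strongly convex if the Hessian is bounded below by a positive multiple of the identity. We write $y_+=\max(y,0)$, and $\|u\|$ for the Euclidean norm. Inequalities between vectors are meant entrywise.

### 2.2 Model Specification

Let $\mathbf G=(\mathbf X,\mathbf E)$ be a finite simple graph with $N$ nodes, and let $\mathcal N(i)$ be the set of neighbors of node $i$. At inverse temperature $\beta>0$, a configuration $x\in\{\pm1\}^N$ has probability proportional to

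$$\exp\Big(\beta\sum_{(i,j)\in\mathbf E}J_{ij}x_ix_j+\beta\sum_i\theta_ix_i\Big).$$

The couplings $J_{ij}\neq0$ and the fields $\theta_i$ are arbitrary real numbers. An edge is *satisfied* by $x$ if $J_{ij}x_ix_j>0$.

### 2.3 Bethe Approximation and Bethe Box

We parameterize singleton pseudo-marginals by their means $m_i=\tanh h_i$ and denote their entropies by $\mathcal S_i$. For a counting number $c>0$, define

$$\mathcal F^{(c)}(m)=-\sum_i\theta_im_i-\frac1\beta\sum_i\mathcal S_i+\sum_{(i,j)\in\mathbf E}\min_b\Big(\frac c\beta I(b)-J_{ij}\,\mathbb E_b[x_ix_j]\Big).$$

Here $b$ ranges over the distributions of $(x_i,x_j)$ with means $m_i,m_j$, and $I(b)$ is the mutual information. The minimizing $b$ is the unique positive table with odds ratio $e^{4K_{ij}}$, where

$$K_{ij}=\beta J_{ij}/c$$

(Welling and Teh, 2001). We write $\rho_{ij}$ for its correlation coefficient and put $\alpha_{ij}=e^{4K_{ij}}-1$.

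The function $\mathcal F_B=\mathcal F^{(1)}$ is the Bethe free energy on the Bethe box, which we identify with $\mathbb B=(-1,1)^N$. Other values of $c$ give the fractional free energies of Wiegerinck and Heskes (2003).

We use two known facts. First, the stationary points of $\mathcal F_B$ correspond bijectively to the fixed points of LBP (Yedidia et al., 2005). Second, $\mathcal F_B$ extends continuously to $[-1,1]^N$, and all its global minimizers lie in $\mathbb B$. The reason is that $\beta\,\partial\mathcal F_B/\partial m_i-h_i$ is bounded (see, e.g., Watanabe, 2026, Eq. 2.6).

### 2.4 Related Work

The closest earlier work is that of Watanabe and Fukumizu (2009, 2011), who relate the Bethe Hessian to the graph zeta function. Their results give convexity on $\mathbb B$ whenever the non-backtracking matrix with weights $\tanh(\beta|J_{ij}|)$ has spectral radius below one. For ferromagnets, this condition fails where the center of the box becomes unstable (Mooij and Kappen, 2005).

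This criterion ignores the signs of the couplings. So do the convexity conditions of Leisenberger et al. (2024) and the field-independent uniqueness conditions of Heskes (2004) and Mooij and Kappen (2007). Each of them holds on an interval of temperatures, but none describes a frustrated model outside that interval.

Signs enter in the work of Watanabe (2011), who classifies signed graphs on which LBP has a unique fixed point for all coupling strengths and fields. Watanabe (2026) studies how fixed points depend on the fields at fixed couplings. In the related mean-field setting, Gufler et al. (2023) study the concavity of the TAP functional of the Sherrington–Kirkpatrick model.

Monotonicity in the temperature is usually derived from correlation inequalities for ferromagnets (Griffiths, 1967). With competing interactions, re-entrant phases are a classical phenomenon (Fradkin and Eggarter, 1976). We are not aware of earlier work that proves or disproves monotonicity for the convexity of $\mathcal F_B$ in spin glasses.

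## 3 Critical Temperature of the Bethe Free Energy: Theory

We first state the problem in terms of a quadratic form (Sec. 3.1). We then carry out the two steps of the proof (Sec. 3.2 and 3.3) and discuss the consequences (Sec. 3.4). The proofs for Sec. 3.1–3.3 are in Appendix A, and those for Sec. 3.4 are in Appendix B.

### 3.1 Properties of the Bethe Hessian

For a direction $u\in\mathbb R^N$, we write $v_i=u_i\cosh h_i$ throughout.

**Lemma 1** (Watanabe and Fukumizu, 2009, Eq. 14). *We have $\beta\,u^T\nabla^2\mathcal F^{(c)}(m)\,u=Q_K(h,u)$, where*

$$Q_K(h,u)=\sum_iv_i^2+c\sum_{(i,j)\in\mathbf E}\Phi_{ij},\qquad \Phi_{ij}=\frac{\rho_{ij}^2(v_i^2+v_j^2)-2\rho_{ij}v_iv_j}{1-\rho_{ij}^2}.\tag{1}$$

The cited formula is the case $c=1$. The general case follows because each edge term of $\mathcal F^{(c)}$ is $c$ times a Bethe edge term with coupling $J_{ij}/c$. Note that the fields do not appear.

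The next lemma describes the correlation on a single edge. We omit the edge index and put $a_i=1-m_i^2=\cosh^{-2}h_i$.

**Lemma 2.** *The correlation satisfies $-e^{-|h_i+h_j|}<\rho<e^{-|h_i-h_j|}$ and*

$$\frac{\rho}{1+\rho^2-2\rho\cosh(h_i-h_j)}=\gamma,\qquad\text{where}\quad\gamma=\frac{\alpha}{4\cosh h_i\cosh h_j}.\tag{2}$$

*Moreover:*

*(a) If a second edge has $\gamma'\ge\gamma$ and $|h_i'-h_j'|\le|h_i-h_j|$, then $\rho'\ge\rho$. The inequality is strict if $\gamma'>\gamma$.*

*(b) $\rho$ has the sign of $K$, and it satisfies $|\rho|\le\tanh|K|$ and $|\rho|\cosh h_i\cosh h_j\le(e^{4|K|}-1)/4$.*

*(c) The derivative of $\rho$ is*

$$\frac{\partial\rho}{\partial h_i}=-\rho\,\frac{(1+\rho^2)\sinh h_i-2\rho\sinh h_j}{(1-\rho^2)\cosh h_i}.$$

*(d) As $K\to0$, uniformly in $h$,*

$$\Phi=-2Ku_iu_j+K^2(a_ju_i^2+a_iu_j^2)+O\big(K^2|u_iu_j|+|K|^3(u_i^2+u_j^2)\big).$$

Our central object is the smallest curvature in direction $u$:

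$$M(K,u)=\inf_{h\in\mathbb R^N}Q_K(h,u),\qquad \mu(\beta,u)=\inf_{m\in\mathbb B}u^T\nabla^2\mathcal F^{(c)}(m)\,u=\frac{M(\beta J/c,u)}\beta.$$

Thus $\mathcal F^{(c)}$ is convex if and only if $\mu(\beta,u)\ge0$ for all $u$.

**Lemma 3.** *(a) $M(K,u)$ is finite and lower semicontinuous in $u$.*

*(b) $M(K,u)$ is unchanged if we delete the nodes with $u_i=0$, replace $K_{ij}$ by $\operatorname{sgn}(u_iu_j)K_{ij}$, and replace $u_i$ by $|u_i|$.*

We may therefore assume $u>0$, with couplings of arbitrary sign. Two questions remain:

1. Given a point of small curvature, where should we look for such a point at a lower temperature?
2. Can we avoid the edges on which this choice increases the curvature?

### 3.2 Edge-Specific Step: A Cooling Map on the Bethe Box

Let $u>0$. For one edge, put

$$y_i=\frac{v_i-\rho v_j}{1-\rho^2},\qquad y_j=\frac{v_j-\rho v_i}{1-\rho^2}.$$

Regarding $\Phi$ as a function of $(\rho,v_i,v_j)$, direct calculation gives

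$$\Phi=(1-\rho^2)y_j^2-v_j^2,\quad v_i=y_i+\rho y_j,\quad \frac{\partial\Phi}{\partial\rho}=-2y_iy_j,\quad \frac{\partial\Phi}{\partial v_i}=-2\rho y_j,\tag{3}$$

and the same identities hold with $i$ and $j$ exchanged.

Hence $\Phi$ decreases in $\rho$ until $\rho$ reaches $\min(v_i/v_j,v_j/v_i)$, and it increases afterwards. We call the edge *saturated* if $\rho\ge\min(v_i/v_j,v_j/v_i)$. We remove the increasing branch by defining

$$\tilde\Phi=\begin{cases}-\min(v_i,v_j)^2&\text{if the edge is saturated,}\\ \Phi&\text{otherwise.}\end{cases}$$

Let $\tilde Q_K$ be the expression (1) with $\tilde\Phi$ in place of $\Phi$.

**Lemma 4.** *The function $\tilde\Phi$ is continuously differentiable and satisfies $\tilde\Phi\le\Phi$. It is non-increasing in $\rho$, and strictly decreasing while the edge is unsaturated. For fixed $u>0$, $\tilde Q_K(h,u)\to\infty$ as $\|h\|\to\infty$.*

To answer the first question, we compensate for cooling by a factor $\kappa$ by dividing every variance $1-m_i^2$ by $\kappa$. We also make all means nonnegative.

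**Proposition 5.** *Let $u>0$ and $\kappa\ge1$, and suppose that $\alpha'_{ij}\ge\kappa\alpha_{ij}$ on every edge. Define*

$$h_i'=\operatorname{arccosh}\big(\sqrt\kappa\,\cosh h_i\big)\ge0.\tag{4}$$

*Then $\rho'_{ij}\ge\rho_{ij}$ on every edge, and $\tilde Q_{K'}(h',u)\le\kappa\,\tilde Q_K(h,u)$.*

The map (4) thus strengthens the positive correlations and weakens the negative ones at the same time.

### 3.3 Node-Specific Step: A Maximum Principle

Proposition 5 concerns $\tilde Q$, which is only a lower bound on the true curvature. To return to $Q$, we examine the stationarity condition at each node. With $u>0$ fixed, let

$$p_i=\frac{\partial v_i^2}{\partial h_i}=2v_i^2\tanh h_i,\qquad g_{ij}=\frac{\partial\tilde\Phi_{ij}}{\partial h_i},$$

where the second derivative accounts for the dependence of both $\rho_{ij}$ and $v_i$ on $h_i$.

**Lemma 6.** *Let $u>0$ and $h\ge0$.*

*(a) If $(i,j)$ is saturated and $v_j<v_i$, then $g_{ij}=0$ and $p_j+g_{ji}=0$.*

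*(b) If $g_{ij}>0$, then $h_j<h_i$ and $p_j+g_{ji}<0$.*

Part (b) is the key observation. If an edge pulls one end node downwards, then the other end node lies lower, and the edge pulls it upwards more strongly than its own entropy pulls it down. At a minimum, that node must then be held down by a further edge, which leads to a still lower node. On a finite graph this cannot continue. This argument yields the following identity.

**Proposition 7.** *If $c\ge1$ and $u>0$, then $M(K,u)=\min_h\tilde Q_K(h,u)$.*

Combining the two steps gives our comparison inequality.

**Theorem 8.** *Let $c\ge1$, $\kappa\ge1$ and $u\ne0$, and put $s_{ij}=\operatorname{sgn}(u_iu_j)$. Suppose that $K,K'\in\mathbb R^{\mathbf E}$ satisfy*

$$e^{4s_{ij}K'_{ij}}-1\ \ge\ \kappa\,\big(e^{4s_{ij}K_{ij}}-1\big)\tag{5}$$

*on every edge with $s_{ij}\ne0$. Then*

$$M(K',u)\le\kappa\,M(K,u).$$

*The inequality is strict if $\kappa>1$ and all the inequalities (5) are strict.*

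For $\kappa=1$, the theorem says that $M(K,u)$ is non-increasing in each $s_{ij}K_{ij}$. For $K'=\kappa K$, condition (5) is Bernoulli's inequality and holds for either sign of $K_{ij}$. This gives the central result of this work.

**Theorem 9.** *Consider any graph, any couplings, and any $c\ge1$. In particular, this includes the Bethe free energy.*

*(a) For every $u\neq0$, the smallest curvature $\mu(\beta,u)$ is strictly decreasing in $\beta$.*

*(b) There is a $\beta^*\in(0,\infty]$, independent of the fields, such that $\mathcal F^{(c)}$ is convex on $\mathbb B$ if and only if $\beta\le\beta^*$. For $\beta<\beta^*$ it is strongly convex.*

### 3.4 Theoretical Discussion

We now take $c=1$. By standard convex duality, the threshold $\beta^*$ can be described without reference to the Hessian.

**Corollary 10.** *If $\beta\le\beta^*$, then LBP has exactly one fixed point for every choice of fields. If $\beta>\beta^*$, then there are fields for which $\mathcal F_B$ has at least two global minima.*

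So if LBP has two fixed points at some temperature and some fields, then at every lower temperature suitable fields produce coexisting global minima. Conversely, a proof of uniqueness for all fields at one temperature covers all higher temperatures.

For $\beta<\beta^*$, let $\chi_\beta(\theta)$ be the Bethe susceptibility, that is, the Jacobian of the minimizer of $\mathcal F_B$ with respect to $\theta$.

**Corollary 11.** *For every $w\in\mathbb R^N$, the quantity $\sup_\theta w^T\chi_\beta(\theta)w$ is non-decreasing on $(0,\beta^*)$.*

Finally, we record when the transition occurs at all. The following statement is the counterpart for convexity of the classification of Watanabe (2011). We include a short proof because it is needed in Sec. 4.

**Proposition 12.** *We have $\beta^*<\infty$ if and only if some configuration satisfies more than $|S|$ edges inside some node set $S$.*

For example, the antiferromagnet on four fully connected nodes has $\beta^*=\infty$, in agreement with the plots of Leisenberger et al. (2024). With five or more nodes, $\beta^*$ is finite, because six edges on five nodes can be satisfied.

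## 4 Critical Temperature of the Bethe Free Energy: Counterexamples

We show that three natural variants of Theorem 9 are false.

### 4.1 Local Convexity and Uniqueness of a Minimum

The first example shows that the infimum over the box cannot be replaced by the value at a fixed point.

**Example 13.** Take the complete graph on eight nodes, with $J_{ij}=-1$ on a perfect matching and $J_{ij}=1$ elsewhere. The coupling matrix $J$ has eigenvalues $5$, $1$ and $-3$. With $t=\tanh\beta$, Lemma 1 gives

$$\beta(1-t^2)\,\nabla^2\mathcal F_B(0)=(1+6t^2)I-tJ.$$

The smallest eigenvalue of this matrix is $(1-2t)(1-3t)$. Hence the Hessian at the center is positive definite for $t<1/3$, indefinite for $1/3<t<1/2$, and positive definite again for $t>1/2$. By Theorem 9, the negative curvature has only moved to another part of the box.

The second example shows that, at fixed fields, uniqueness of a minimum need not have a single critical temperature.

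**Example 14.** Take the complete graph on four nodes, attach $n$ leaves to each node, and set all couplings to $1$. Give the leaves the field $1$ and the four inner nodes the field $-\frac n2\log\cosh2$. Eliminating the leaves yields the four-node model with a uniform field $\theta$, where

$$\beta\theta=\tfrac n2\big(\log\cosh2\beta-\beta\log\cosh2\big).$$

At $\beta=1$ this field vanishes. The Hessian at the center has an eigenvalue proportional to $(1-t)(1-2t)<0$, so by symmetry there are at least two global minima. At $\beta=2$ the field grows linearly in $n$. For large $n$, the LBP update is then a contraction and the minimum is unique, as it is for small $\beta$.

### 4.2 Fractional Free Energies

The assumption $c\ge1$ enters our argument only in Proposition 7, where a single edge must be able to cancel the entropy term of a node. This assumption cannot be weakened.

**Theorem 15.** *For every $0<c<1$ there is a model for which $\mathcal F^{(c)}$ is convex on $\mathbb B$ for all sufficiently small $\beta$, is not convex at $\beta=1$, and is convex at $\beta=2$.*

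The construction, given in Appendix C, has two parts. We first build a model and a direction in which the smallest curvature increases on cooling. We then attach many weakly coupled nodes, which subtract nearly the same curvature at both temperatures and act appreciably only near that direction.

## 5 Conclusion

Every binary pairwise model has a single critical temperature, possibly zero, for the convexity of its Bethe free energy on the Bethe box. The same temperature governs the uniqueness of the LBP fixed point for all fields. Among fractional free energies with a uniform counting number $c>0$, the Bethe value $c=1$ is the smallest for which such a temperature always exists.

Our results give no formula for $\beta^*$ in frustrated models, and they do not address the convergence or accuracy of LBP. We leave open whether Theorem 9 extends to variables with more than two states.

## Appendix A. Proofs of Sec. 3.1–3.3

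**Proof of Lemma 2.** The table with the given means and correlation is

$$b(x_i,x_j)=\frac{e^{x_ih_i+x_jh_j}+x_ix_j\rho}{4\cosh h_i\cosh h_j}.$$

Its positivity gives the stated range of $\rho$. Its odds ratio is

$$e^{4K}=\frac{1+\rho^2+2\rho\cosh(h_i+h_j)}{1+\rho^2-2\rho\cosh(h_i-h_j)},$$

and subtracting one gives (2).

(a) Let $\psi_D(r)=r/(1+r^2-2rD)$, and put $D=\cosh(h_i-h_j)$ and $D'=\cosh(h_i'-h_j')\le D$. Where the denominator is positive, $\partial_r\psi_D$ has the sign of $1-r^2$, and $\partial_D\psi_D\ge0$. Both $\rho$ and $\rho'$ lie in the interval $(-1,e^{-|h_i'-h_j'|})$, on which $\psi_{D'}$ is strictly increasing. The claim follows from

$$\psi_{D'}(\rho')=\gamma'\ge\gamma=\psi_D(\rho)\ge\psi_{D'}(\rho).$$

(b) The sign is clear from (2). Flipping spin $i$ negates $K$, $h_i$ and $\rho$, so we may assume $K\ge0$. Part (a) with $h'=0$ gives $\rho\le\tanh K$. The denominator in (2) is at most $(1-\rho)^2\le1$, so $\rho\le\gamma$.

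(c) The case $K=0$ is trivial. Otherwise, (2) reads

$$\frac{1+\rho^2}{2\rho}=\Big(1+\frac2\alpha\Big)\cosh h_i\cosh h_j-\sinh h_i\sinh h_j.$$

Differentiating gives

$$-\frac{1-\rho^2}{2\rho^2}\,\frac{\partial\rho}{\partial h_i}=\frac{1+\rho^2}{2\rho}\tanh h_i-\frac{\sinh h_j}{\cosh h_i},$$

which is the claim.

(d) Since $\cosh(h_i-h_j)\le2\cosh h_i\cosh h_j$, part (b) shows that the denominator in (2) is $1+O(K)$. Hence $\rho\cosh h_i\cosh h_j=K+O(K^2)$ uniformly in $h$. Substitute this into (1). ∎

**Proof of Lemma 3.** (a) Write $Q_K(h,u)=\sum_iu_i^2\cosh^2h_i+B_h(u)$. By Lemma 2(b), $B_h$ is a quadratic form whose coefficients are bounded uniformly in $h$. This gives finiteness.

Given $u$ and $0<\varepsilon<1$, every $u'$ close enough to $u$ satisfies $u_i'^2\ge(1-\varepsilon)u_i^2$ and $B_h(u')\ge(1-\varepsilon)B_h(u)-C\varepsilon$. Here $C$ is independent of $h$ and $\varepsilon$. Hence $M(K,u')\ge(1-\varepsilon)M(K,u)-C\varepsilon$.

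(b) If $u_j=0$, each edge at $j$ contributes $\Phi_{ij}=\rho_{ij}^2v_i^2/(1-\rho_{ij}^2)\ge0$. This tends to zero as $h_j\to\infty$, by Lemma 2(b). Finally, $Q$ is invariant under negating $u_i$, $h_i$ and all couplings at $i$. ∎

**Proof of Lemma 4.** If $v_j\le v_i$, then $y_i>0$, and (3) gives

$$\tilde\Phi=(1-\rho^2)(y_j)_+^2-v_j^2.\tag{6}$$

The case $v_i\le v_j$ is symmetric, and near $v_i=v_j$ we have $\tilde\Phi=\Phi$. Therefore $\tilde\Phi$ is continuously differentiable, $\tilde\Phi\le\Phi$, and $\partial_\rho\tilde\Phi=-2(y_i)_+(y_j)_+$.

On a saturated edge, $|\tilde\Phi|\le\rho v_iv_j$. By Lemma 2(b), all edge terms of $\tilde Q_K$ are thus bounded in $h$, while $\sum_iv_i^2\to\infty$. ∎

**Proof of Proposition 5.** The map (4) is 1-Lipschitz. For $\kappa=1$ it is the absolute value. For $\kappa>1$ its squared derivative is $\kappa\sinh^2h_i/(\kappa\cosh^2h_i-1)\le1$. Moreover,

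$$\gamma'_{ij}=\frac{\alpha'_{ij}}{4\kappa\cosh h_i\cosh h_j}\ge\gamma_{ij}.$$

Lemma 2(a) gives $\rho'_{ij}\ge\rho_{ij}$. We also have $v'=\sqrt\kappa\,v$. Since $\tilde\Phi$ is non-increasing in $\rho$ and homogeneous of degree two in $v$, the claim follows. ∎

**Proof of Lemma 6.** Part (a) follows from (6).

For (b), note that on a saturated edge both $g_{ij}$ and $g_{ji}$ are nonpositive by (a). So the edge is unsaturated, and $y_i,y_j>0$. Put

$$W=\frac{2(\rho\sinh h_i-\sinh h_j)\,y_i}{1-\rho^2}.$$

By (3) and Lemma 2(c),

$$\begin{aligned}
g_{ij}&=-2y_iy_j\frac{\partial\rho}{\partial h_i}-2\rho y_jv_i\tanh h_i\\
&=\frac{2\rho y_j}{\cosh h_i}\Big[y_i\frac{(1+\rho^2)\sinh h_i-2\rho\sinh h_j}{1-\rho^2}-(y_i+\rho y_j)\sinh h_i\Big]\\
&=\frac{2\rho^2y_j}{\cosh h_i}\big(W-y_j\sinh h_i\big).
\end{aligned}$$

Similarly, using $v_j-\rho y_i=y_j$,

$$\begin{aligned}
p_j+g_{ji}&=2y_jv_j\tanh h_j-2y_iy_j\frac{\partial\rho}{\partial h_j}\\
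&=\frac{2y_j}{\cosh h_j}\Big[(y_j+\rho y_i)\sinh h_j+\rho y_i\frac{(1+\rho^2)\sinh h_j-2\rho\sinh h_i}{1-\rho^2}\Big]\\
&=\frac{2y_j}{\cosh h_j}\big(y_j\sinh h_j-\rho W\big).
\end{aligned}$$

If $g_{ij}>0$, then $W>y_j\sinh h_i\ge0$, and so $\rho\sinh h_i>\sinh h_j\ge0$. This gives $\rho>0$ and $h_j<h_i$. It also gives

$$\rho W>\rho y_j\sinh h_i>y_j\sinh h_j,$$

so that $p_j+g_{ji}<0$. ∎

**Proof of Proposition 7.** Since $\tilde Q\le Q$, it suffices to show $M(K,u)\le\min\tilde Q_K$. For $\eta>0$, let $h$ minimize

$$\tilde Q_K(h,u)-\eta\sum_i\tanh h_i$$

over $\mathbb R^N$. A minimizer exists by Lemma 4. By Proposition 5 with $\kappa=1$, taking absolute values of the entries of $h$ does not increase $\tilde Q_K$. Hence $h\ge0$. Stationarity gives

$$p_j+c\sum_{k\in\mathcal N(j)}g_{jk}=\frac\eta{\cosh^2h_j}>0\qquad\text{for every }j.\tag{7}$$

Suppose that some $g_{ij}$ is positive, and choose such an ordered pair with $h_i$ minimal. Lemma 6(b) gives $h_j<h_i$, so $g_{jk}\le0$ for all $k\in\mathcal N(j)$. As $c\ge1$, it follows that

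$$p_j+c\sum_{k\in\mathcal N(j)}g_{jk}\le p_j+g_{ji}.\tag{8}$$

The right-hand side is negative by Lemma 6(b), which contradicts (7). Hence all $g_{ij}$ are nonpositive, and (8) holds for every ordered pair of neighbors.

If some edge were saturated with $v_j<v_i$, the right-hand side of (8) would vanish by Lemma 6(a), again contradicting (7). So no edge is saturated, and

$$M(K,u)\le Q_K(h,u)=\tilde Q_K(h,u)\le\min\tilde Q_K+2\eta N.$$

Let $\eta\to0$. ∎

**Proof of Theorem 8.** By Lemma 3(b), we may assume $u>0$. Let $h$ minimize $\tilde Q_K$, and define $h'$ by (4). Propositions 5 and 7 give

$$M(K',u)\le\tilde Q_{K'}(h',u)\le\kappa\,\tilde Q_K(h,u)=\kappa M(K,u).$$

Now assume the strict hypotheses, and suppose that equality holds throughout. Then $h'$ minimizes $\tilde Q_{K'}$. By Lemma 2(a), $\rho'_{ij}>\rho_{ij}$ on every edge. Equality in the second step and Lemma 4 then force every edge to be saturated at $h'$.

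Let $i$ be a node with the largest $v'_i$. The end nodes of a saturated edge have distinct values of $v'$, so Lemma 6(a) gives $g_{ij}=0$ for all $j\in\mathcal N(i)$. The $i$-th partial derivative of $\tilde Q_{K'}$ at $h'$ is therefore $p_i$. This is positive, since $\kappa>1$ implies $h'_i>0$, and we have a contradiction. ∎

**Proof of Theorem 9.** For $\kappa>1$ and $s\ne0$, we have $e^{\kappa s}-1>\kappa(e^s-1)$. Theorem 8 with $K'=\kappa K$ thus gives $\mu(\kappa\beta,u)<\mu(\beta,u)$, which is (a).

For (b), consider the set of $\beta$ at which $\mathcal F^{(c)}$ is convex. It contains all small $\beta$, because Lemma 2(d) gives $Q\ge(1-O(\beta))\|u\|^2$. It is closed in $(0,\infty)$, because the Hessian at each point is continuous in $\beta$. By (a), it is closed under decreasing $\beta$. This defines $\beta^*$.

For $\beta<\beta^*$, part (a) shows that $\mu(\beta,\cdot)$ is positive on the unit sphere. By Lemma 3(a), it has a positive minimum there. ∎

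## Appendix B. Proofs of Sec. 3.4

**Proof of Corollary 10.** Let $\beta\le\beta^*$. Along any line through $\mathbb B$, the second derivative of $\mathcal F_B$ is analytic and nonnegative. By (1) and Lemma 2(b), it tends to infinity at the boundary, so its zeros are isolated. The first derivative is therefore strictly increasing along every line, and the global minimizer is the only stationary point.

Let $\beta>\beta^*$. Write $F$ for $\mathcal F_B$ at zero field, and $\check F$ for its convex envelope on $[-1,1]^N$. There is an $m^0\in\mathbb B$ with $\check F(m^0)<F(m^0)$. Choose a subgradient $\theta$ of $\check F$ at $m^0$.

By compactness and Carathéodory's theorem, $m^0$ is a convex combination $\sum_k\lambda_km^k$ with positive weights and $\check F(m^0)=\sum_k\lambda_kF(m^k)$. Each $m^k$ then minimizes $F(m)-\theta^Tm$, which is the Bethe free energy with fields $\theta$. The points $m^k$ are not all equal, and they lie in $\mathbb B$ by Sec. 2.3. ∎

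**Proof of Corollary 11.** Every $m\in\mathbb B$ is the minimizer for exactly one $\theta$, and $\chi_\beta(\theta)$ is the inverse Hessian at that point. For a positive definite matrix $H$, we have $w^TH^{-1}w=\sup_u(2w^Tu-u^THu)$. Hence

$$\sup_\theta w^T\chi_\beta(\theta)w=\sup_u\big(2w^Tu-\mu(\beta,u)\big),$$

and Theorem 9(a) applies. ∎

**Proof of Proposition 12.** Let $e_x(S)$ be the number of edges inside $S$ that are satisfied by $x$.

Suppose that $e_x(S)\le|S|$ for all $x$ and $S$. Given $u$, choose $x$ with $x_iu_i\ge0$. Unsatisfied edges have $\Phi_{ij}\ge0$, and all edges have $\Phi_{ij}\ge-\min(v_i^2,v_j^2)$ by (3). With $S_\tau=\{i:v_i^2>\tau\}$, we obtain

$$Q_K(h,u)\ge\int_0^\infty\big(|S_\tau|-e_x(S_\tau)\big)\,d\tau\ge0.$$

Conversely, suppose that $e_x(S)>|S|$. By Lemma 3(b), we may restrict the graph to $S$ and flip spins so that $x$ is identically $1$. Take $u_i=1$ and $h_i=h_0>0$ for all $i$. Then

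$$\frac{Q}{\cosh^2h_0}=|S|-\sum_{(i,j)}\frac{2\rho_{ij}}{1+\rho_{ij}}.$$

By Lemma 2, $\rho_{ij}\to1$ on satisfied edges as $\beta\to\infty$, while $\rho_{ij}>-e^{-2h_0}$ on the others. So $Q<0$ if first $h_0$ and then $\beta$ is chosen large. ∎

## Appendix C. Proof of Theorem 15

Fix $0<c<1$. We specify the reduced couplings $\hat J=J/c$, so that $K=\beta\hat J$. Convexity for small $\beta$ holds in every model by Lemma 2(d). Below, $\beta\in\{1,2\}$.

**Part 1: a direction in which the smallest curvature increases.** Put $t=\tanh1$, $\sigma_1=1$ and $\sigma_2=(1-c)t^2$. Let $\Gamma$ consist of $n$ triangles that share one node $0$. In each triangle $\{0,1,2\}$, set

$$\hat J_{12}=1,\qquad \hat J_{01}=\varepsilon\sqrt{\sigma_1/c},\qquad \hat J_{02}=-\varepsilon\sqrt{\sigma_2/c}.$$

Every triangle is frustrated, so the satisfied edges of any configuration form a forest. By Proposition 12, the form (1) with counting number $1$ is nonnegative. For our value of $c$, this gives

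$$\beta\,\mu_\Gamma(\beta,u)\ge(1-c)\|u\|^2.\tag{9}$$

Let $z$ be the direction with $z_0=1/\varepsilon$ and $(z_1,z_2)=(1,t)$ in each triangle. Node $0$ contributes $\cosh^2h_0/(\beta\varepsilon^2)$ to $Q/\beta$. By (3) and Lemma 2(d), the rest of each triangle contributes $f_\beta(h_1,h_2)+C+O(\varepsilon)$, where $C$ depends only on $c$ and

$$f_\beta=\sum_{i=1}^2\sigma_i\Big(\frac1{\beta a_i}+\beta a_i\Big)+\frac c\beta\cdot\frac{(v_2-\rho_{12}v_1)^2}{1-\rho_{12}^2}.$$

We have $f_\beta\ge2(\sigma_1+\sigma_2)$, with equality exactly when $a_1=a_2=1/\beta$ and $\rho_{12}=t$.

For $\beta=1$, equality holds at $h_1=h_2=0$. For $\beta=2$, it would require $\cosh^2h_1=\cosh^2h_2=2$, and there are two cases:

- If $h_1=h_2$, then Lemma 2(a), comparing with $K=1$ and $h=0$, gives $\rho_{12}>t$.
- If $h_1=-h_2$, then $\rho_{12}<e^{-2|h_1|}=(\sqrt2-1)^2<t$.

Since $f_2$ tends to infinity with $\|h\|$, it follows that $\min f_2>\min f_1$. Now

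$$\mu_\Gamma(\beta,z)=\frac1{\beta\varepsilon^2}+n\big(\min f_\beta+C+O(\varepsilon)\big).$$

Choosing first $\varepsilon$ small and then $n$ large, we obtain a number $\lambda$ with

$$0<\mu_\Gamma(1,z)<\lambda<\mu_\Gamma(2,z).\tag{10}$$

We also take $n$ so large that $r=\sqrt{cN_0}>1$, where $N_0=2n+1$.

**Part 2: subtracting curvature near $z$.** For $u\in\mathbb R^{N_0}$, put

$$\ell(u)=\frac1{N_0}\sum_i\frac{u_i}{z_i},\qquad \nu(u)=\Big(\frac1{N_0}\sum_i\frac{u_i^2}{z_i^2}\Big)^{1/2}.$$

Then $|\ell|\le\nu$, with equality only on multiples of $z$.

For $1<\tau<r$, let $k=(r-\tau)^2/\lambda$. On the set $\{\nu=1\}$, the function $(r|\ell|-\tau\nu)_+^2/k$ is at most $\lambda$, and its support shrinks to $\{\pm z\}$ as $\tau\to r$. By (9), (10) and Lemma 3(a), we can therefore fix $\tau$ and $\delta>0$ such that

$$\mu_\Gamma(2,u)-\frac1k\big(r|\ell|-\tau\nu\big)_+^2\ge\delta\nu^2\qquad\text{for all }u.\tag{11}$$

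For $w=(w_+,w_-)\in\mathbb R^2$, write $d=w_+-w_-$ and $s=w_++w_-$. Define a symmetric $2\times2$ matrix $A$ by

$$w^TAw=kd^2+\frac2\delta(s-\tau d)^2.$$

Put $d_0=(r-\tau)/k$, and fix $\Lambda>0$ with $\Lambda^2\ge(\tau+1)d_0/2$.

We add two groups of $L$ nodes to $\Gamma$, labelled $g=+1$ and $g=-1$. For $i\in\Gamma$ and distinct new nodes $l,l'$ in groups $g,g'$, set

$$\hat J_{il}=\frac{g\Lambda}{z_i\sqrt{cN_0L}},\qquad \hat J_{ll'}=-\frac{\Lambda^2A_{gg'}}{cL},$$

omitting edges with zero coupling.

Write a direction $u$ in the enlarged model as $u_\Gamma$ on $\Gamma$ and $u_l=\omega_l/(\Lambda\sqrt L)$ on the new nodes. Let $w_\pm$ be the averages of $\omega_l$ over the two groups, and evaluate $\ell$ and $\nu$ at $u_\Gamma$. Summing Lemma 2(d) over the new edges gives, uniformly in $h$,

$$\frac Q\beta=\frac{Q_\Gamma}\beta+\frac1L\sum_l\Big(\frac{\omega_l^2}{\beta\Lambda^2a_l}+\beta\Lambda^2a_l\nu^2\Big)-2r\ell d+w^TAw+O(L^{-1/2})\|u\|^2.\tag{12}$$

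For the error term, we used that $\hat J_{il}=O(L^{-1/2})$, that $\hat J_{ll'}=O(L^{-1})$, and that $\sum_l|u_l|\le\sqrt{2L}\,\|u\|$.

*Non-convexity at $\beta=1$.* Take $u_\Gamma=z$, and choose $h$ on $\Gamma$ to minimize $Q_\Gamma$. In group $\pm$, take $\omega_l=(\tau\pm1)d_0/2$ and $a_l=\omega_l/\Lambda^2\in(0,1]$. Then $\ell=\nu=1$, $d=d_0$ and $s=\tau d_0$, and $\|u\|$ does not depend on $L$. So (12) equals

$$\mu_\Gamma(1,z)-2(r-\tau)d_0+kd_0^2+O(L^{-1/2})=\mu_\Gamma(1,z)-\lambda+O(L^{-1/2}).$$

By (10), this is negative for large $L$.

*Convexity at $\beta=2$.* Let $u$ and $h$ be arbitrary. Since $u_l^2\le v_l^2$, the part of the error in (12) that involves the new nodes can be absorbed by multiplying the terms $\omega_l^2/(\beta\Lambda^2a_l)$ by $(1-\zeta)^2$, where $0\le\zeta=O(L^{-1/2})$. By the inequality of arithmetic and geometric means, the normalized sum over $l$ is then at least

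$$2(1-\zeta)\nu|s|\ \ge\ 2(1-\zeta)\tau\nu|d|-2\nu|s-\tau d|.$$

Minimizing over $d$ and $s-\tau d$ separately, and then using (11), we find

$$\begin{aligned}
\frac Q2&\ge\mu_\Gamma(2,u_\Gamma)-\frac1k\big(r|\ell|-(1-\zeta)\tau\nu\big)_+^2-\frac\delta2\nu^2-O(L^{-1/2})\nu^2\\
&\ge\Big(\frac\delta2-O(L^{-1/2})\Big)\nu^2.
\end{aligned}$$

For large $L$, this is nonnegative for all $u$ and $h$. ∎

## References

E. Fradkin and T. P. Eggarter. Ising models with several phase transitions. *Physical Review A*, 14, 1976.

R. B. Griffiths. Correlations in Ising ferromagnets I. *Journal of Mathematical Physics*, 8, 1967.

S. Gufler, A. Schertzer, and M. A. Schmidt. On the concavity of the TAP free energy in the SK model. *Stochastic Processes and their Applications*, 2023.

T. Heskes. On the uniqueness of loopy belief propagation fixed points. *Neural Computation*, 16, 2004.

H. Leisenberger, C. Knoll, and F. Pernkopf. On the convexity and reliability of the Bethe free energy approximation. arXiv:2405.15514, 2024.

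J. M. Mooij and H. J. Kappen. On the properties of the Bethe approximation and loopy belief propagation on binary networks. *Journal of Statistical Mechanics*, P11012, 2005.

J. M. Mooij and H. J. Kappen. Sufficient conditions for convergence of the sum-product algorithm. *IEEE Transactions on Information Theory*, 53, 2007.

Y. Watanabe. Uniqueness of belief propagation on signed graphs. In *NIPS*, 2011.

Y. Watanabe. Binary belief propagation fixed points: Finiteness, rigidity, and topological complexity. arXiv:2611.11713, 2026.

Y. Watanabe and K. Fukumizu. Graph zeta function in the Bethe free energy and loopy belief propagation. In *NIPS*, 2009. arXiv:1002.3307.

Y. Watanabe and K. Fukumizu. Loopy belief propagation, Bethe free energy and graph zeta function. arXiv:1103.0605, 2011.

M. Welling and Y. W. Teh. Belief optimization for binary networks: A stable alternative to loopy belief propagation. In *UAI*, 2001.

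W. Wiegerinck and T. Heskes. Fractional belief propagation. In *Advances in Neural Information Processing Systems 15*, 2003.

J. S. Yedidia, W. T. Freeman, and Y. Weiss. Constructing free-energy approximations and generalized belief propagation algorithms. *IEEE Transactions on Information Theory*, 51, 2005.
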